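\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}{\mathbf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{\bf Curvature Removes the Logarithm: Sharp Error Estimates for Sinkhorn Multidimensional Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn multidimensional scaling (Sinkhorn MDS) embeds a family of shapes into a Euclidean space by means of the Sinkhorn divergence with parameter $\eps$. For shapes sampled at $n$ points, Yachimura, Okamoto, and Cavallina stated a bound of order $\eps\log n+\eps^2(\log n)^2$ for its mean squared distance from the unregularized embedding. We prove a bound of order $\eps^2$, uniformly in $n$ and including the continuum limit, for curves and hypersurfaces whose curvature has an integrable logarithm. The main difficulty is that the transport cost between two closed hypersurfaces always violates the nondegeneracy condition behind the known expansions of the entropic cost. For arbitrary discrete measures, we prove a bound of order $\eps^2(\log n)^2$ with the best possible constant. Examples show that the order $\eps^2$ is attained by ellipses and that the integrability condition is sharp.
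\end{abstract}

\noindent{\footnotesize\textbf{Key words.} shape space, optimal transport, Sinkhorn divergence, multidimensional scaling, curvature}

\section{Introduction}\label{sec:intro}
In 1781, Monge asked how a heap of earth can be moved into an excavation at the least cost. The value of this problem measures how much the two shapes differ. Gangbo and McCann \cite{GM} developed this point of view for shape recognition by placing the mass on the \emph{boundaries} of two domains. They found that the problem then behaves quite differently from its counterpart for densities: mass may split, and the structure of the optimal plan depends on the angle between the normals at matched points.

In data analysis, transport distances are combined with multidimensional scaling (MDS) to draw a picture of a whole family of measures. This method is called Wassmap \cite{HHK}. In order to visualize shape functionals, Yachimura, Okamoto, and Cavallina \cite{YOC} replaced the squared Wasserstein distance by the Sinkhorn divergence \cite{Feydy}, which is cheaper to compute. Consider $N$ measures $\mu_i$ with at most $n$ atoms each. Let $\Phi_\eps$ and $\Phi$ be their regularized and unregularized embeddings into $\RR^k$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of the unregularized Gram matrix. The main result of that paper \cite[Theorem 3.2]{YOC} reads
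\begin{equation}\label{old}
\frac1N\sum_{i=1}^N|\Phi_\eps(\mu_i)-\Phi(\mu_i)|^2\le \frac{64\lambda_1kN}{(\lambda_k-\lambda_{k+1})^2}\,\eps^2(\log n)^2+4k\,\eps\log n .
\end{equation}
The right-hand side is of first order in $\eps$, and it diverges when the sampling is refined, so it says nothing about the shapes themselves. Moreover, the two embeddings must be aligned by an orthogonal map for such an estimate to hold (Remark \ref{rem:align}).

The first-order term is a matter of matrix perturbation theory. For dissimilarities that are exactly realizable in $\RR^k$, Arias-Castro, Javanmard, and Pelletier \cite{AJP} showed that the aligned mean squared error of MDS is quadratic in a small perturbation. Guarantees of this kind for a linearized version of Wassmap appear in \cite{CHKM}. Wasserstein distances are generally not Euclidean, and we shall use a global estimate that does not require them to be.

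The logarithm is a more serious obstacle. Carlier, Pegon, and Tamanini \cite{CPT} proved that the entropic cost exceeds the transport cost by $\frac m2\eps\log(1/\eps)+O(\eps)$ for bounded densities in dimension $m$, provided that the mixed Hessian of the cost is invertible everywhere. They deduced that the bias of the Sinkhorn divergence is then $O(\eps)$. Related rates were obtained in \cite{EN}, and the term of order $\eps$ has recently been studied in \cite{CGN,NPPT}, again for nondegenerate costs. The lower bound of \cite{NP} allows degeneracy, at the price of a smaller coefficient in front of the logarithm. For the squared distance between two hypersurfaces, the determinant of the mixed Hessian is a constant multiple of the inner product of the unit normals. If the hypersurfaces are closed, it \emph{always} vanishes somewhere. To our knowledge, the best available bound on the bias for a general pair of closed curves or hypersurfaces, even smooth and uniformly convex ones, is $O(\eps\log(1/\eps))$; see \cite[Proposition 3.1]{CPT}.

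In this paper, we show that curvature can take the place of nondegeneracy. Put
\begin{equation}\label{defE}
\cE_\eps:=\min_{Q\in O(k)}\frac1N\sum_{i=1}^N|\Phi_\eps(\mu_i)-Q\Phi(\mu_i)|^2,
\qquad
\chi_k:=\frac{N\lambda_k}{(\lambda_k-\lambda_{k+1})^2}.
\end{equation}
The number $\chi_k$ depends only on $\lambda_k/N$ and $\lambda_{k+1}/N$, the variances along two principal axes. Our main result (Theorem \ref{thm:main}) states that, for every $\eps>0$,
\begin{align*}
\cE_\eps&\le \tfrac14\,\chi_k\,\eps^2(\log n)^2 &&\text{for arbitrary discrete measures and costs},\\
\cE_\eps&\le C\,\chi_k\,\eps^2 &&\text{for shapes with log-integrable curvature}.
\end{align*}
The first bound drops the linear term of \eqref{old} and divides the other term by $256k\lambda_1/\lambda_k$. In the second, which is our principal contribution, $C$ does not depend on $n$, $N$, $k$, or $\eps$. No regularity or uniqueness of optimal plans is assumed, and plane curves need not be convex. The new step is to use cyclical monotonicity for \emph{three} points to show that a nearly optimal plan seldom matches points with nearly orthogonal normals.

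We then apply the theorem to the Fourier perturbations of a circle used in \cite{YOC}. Further examples show that the order $\eps^2$, the curvature condition, and the constant $1/4$ are sharp.

Section \ref{sec:pre} collects the tools from MDS and optimal transport. Section \ref{sec:SD} estimates the Sinkhorn divergence between curved shapes. The main theorem is proved in Section \ref{sec:MDS}, and the examples are given in Section \ref{sec:ex}.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $t^+=\max\{t,0\}$, and $\log^+t=(\log t)^+$.

\subsection{Classical multidimensional scaling}
Let $\one=(1,\dots,1)^T\in\RR^N$ and $H=I-\frac1N\one\one^T$. The Gram matrix of a symmetric $N\times N$ matrix $A$ is $B=-\frac12HAH$. Let $\lambda_1\ge\dots\ge\lambda_N$ be its eigenvalues and $v_1,\dots,v_N$ any corresponding orthonormal eigenvectors. Classical MDS in dimension $k$ returns the rows of
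\[
X=\Big[\sqrt{\lambda_1^+}\,v_1\ \cdots\ \sqrt{\lambda_k^+}\,v_k\Big]\in\RR^{N\times k}.
\]
Since $B\one=0$, the condition $\lambda_k>0$ implies $k<N$ and $\lambda_{k+1}\ge0$.

\subsection{Perturbation analysis of classical MDS}
The following lemma needs no smallness assumption. Its proof combines the comparison of the Procrustes distance with the distance between matrix square roots (see \cite{BJL}) and the argument of Hoffman and Wielandt \cite{HW}.

\begin{lem}[Perturbation of MDS]\label{lem:mds}
Let $B,\hat B$ be Gram matrices with MDS configurations $X,\hat X\in\RR^{N\times k}$, and suppose that $\lambda_k>0$.
\begin{enumerate}[\rm(i)]
\item If $\lambda_k>\lambda_{k+1}$, then
\[
\min_{Q\in O(k)}\|\hat X-XQ\|_F^2\le\frac{4\lambda_k}{(\lambda_k-\lambda_{k+1})^2}\|\hat B-B\|_F^2 .
\]
\item If $\gamma_j:=\min_{i\ne j}|\lambda_i-\lambda_j|>0$ and $v_j\cdot\hat v_j\ge0$ for all $j\le k$, then
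\[
\|\hat X-X\|_F^2\le12\max_{j\le k}\frac{\lambda_j}{\gamma_j^2}\,\|\hat B-B\|_F^2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Put $\xi_i=\sqrt{\lambda_i^+}$ for $i\le k$ and $\xi_i=0$ for $i>k$, and define $\hat\xi_j$ in the same way. The matrix $w_{ij}=(v_i\cdot\hat v_j)^2$ is doubly stochastic, and
\[
\|\hat B-B\|_F^2=\sum_{i,j}w_{ij}(\lambda_i-\hat\lambda_j)^2 .
\]

(i) The matrix $U=(v_i\cdot\hat v_j)_{i,j\le k}$ has operator norm at most $1$, so it is a convex combination of orthogonal matrices. Hence
\[
\min_Q\|\hat X-XQ\|_F^2\le\|X\|_F^2+\|\hat X\|_F^2-2\tr(U^TX^T\hat X)=\sum_{i,j}w_{ij}(\xi_i-\hat\xi_j)^2 .
\]
Both sums are linear in $w$. By Birkhoff's theorem, it suffices to compare them when $w$ is a permutation matrix.

Consider the pairs $(i,j)$ with $w_{ij}=1$, and put $\gamma=\lambda_k-\lambda_{k+1}\le\lambda_k$. If $i,j>k$, then $\xi_i=\hat\xi_j=0$. If $i,j\le k$, then
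\[
(\xi_i-\hat\xi_j)^2\le\lambda_i^{-1}(\lambda_i-\hat\lambda_j)^2\le\lambda_k\gamma^{-2}(\lambda_i-\hat\lambda_j)^2 .
\]
The remaining pairs can be grouped into couples $(i,j),(i',j')$ with $i\le k<j$ and $j'\le k<i'$. For such a couple, let $p=|\lambda_i-\hat\lambda_j|$ and $q=|\lambda_{i'}-\hat\lambda_{j'}|$. Then
\[
\hat\lambda_{j'}^+\le\lambda_{k+1}+q,\qquad \lambda_k\le\lambda_i\le\hat\lambda_{j'}+p\le\lambda_{k+1}+p+q .
\]
Thus $p+q\ge\gamma$, and the couple contributes
\[
\lambda_i+\hat\lambda_{j'}^+\le2(\lambda_{k+1}+p+q)\le2\lambda_k\frac{(p+q)^2}{\gamma^2}\le\frac{4\lambda_k}{\gamma^2}(p^2+q^2).
\]

(ii) By the sign condition, $\|\hat X-X\|_F^2\le\sum_{j\le k}(\xi_j^2+\hat\xi_j^2-2\xi_j\hat\xi_jw_{jj})$. This is affine in $w$, so we may again assume that $w_{\sigma(j)j}=1$ for a permutation $\sigma$. Let $p_j=|\lambda_j-\hat\lambda_j|$ and $q_j=|\lambda_{\sigma(j)}-\hat\lambda_j|$, and note that $\gamma_j\le\lambda_j$ for $j\le k$. If $\sigma(j)=j$, the $j$-th term is at most $p_j^2/\lambda_j$. Otherwise $p_j+q_j\ge\gamma_j$, and the term is at most $2\lambda_j+p_j\le3\lambda_j\gamma_j^{-2}(p_j+q_j)^2$. In both cases it is at most $6\lambda_j\gamma_j^{-2}(p_j^2+q_j^2)$. Finally, $\sum_{j=1}^Np_j^2\le\sum_{j=1}^Nq_j^2$ by the rearrangement inequality.
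\end{proof}

\subsection{The entropic cost and the Sinkhorn divergence}
Let $\Pi(\mu,\nu)$ be the set of couplings of two compactly supported probability measures. The cost is $c(x,y)=|x-y|^2$ unless otherwise stated. We define $\OT(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$ and
\begin{align*}
\OT_\eps(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\,\KL(\pi\,|\,\mu\otimes\nu),\\
SD_\eps(\mu,\nu)&=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu),\\
\cR_\eps(\mu,\nu)&=\OT_\eps(\mu,\nu)-\OT(\mu,\nu).
\end{align*}
The Kullback--Leibler term is the mutual information of $\pi$. It is nonnegative and at most the Shannon entropy of a discrete marginal. Therefore, for any cost,
\begin{equation}\label{logn}
0\le\cR_\eps(\mu,\nu)\le\eps\log\#\supp\mu .
\end{equation}
For lower bounds we use the Donsker--Varadhan inequality: for bounded Borel $f$,
\begin{equation}\label{DV}
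\KL(\pi\,|\,\mu\otimes\nu)\ge\int f\,d\pi-\log\int e^f\,d(\mu\otimes\nu).
\end{equation}
For upper bounds we use a version of the block approximation of \cite{CDPS}. The idea of quantizing the plan rather than its marginals is due to Eckstein and Nutz \cite{EN}.

\begin{lem}[Block approximation]\label{lem:block}
Let $\pi_0$ be optimal for $\OT(\mu,\nu)$. Partition a set of full $\pi_0$-measure into finitely many Borel cells of masses $\theta_w>0$. If $(x-x')\cdot(y-y')\le\eta$ whenever $(x,y)$ and $(x',y')$ lie in the same cell, then
\[
\cR_\eps(\mu,\nu)\le\eta+\eps\sum_w\theta_w\log(1/\theta_w).
\]
\end{lem}

\begin{proof}
Let $\pi_w$ be $\pi_0$ conditioned on the cell $w$, with marginals $\mu_w,\nu_w$, and let $\pi=\sum_w\theta_w\,\mu_w\otimes\nu_w\in\Pi(\mu,\nu)$. Then
\[
\int c\,d\pi-\int c\,d\pi_0=\sum_w\theta_w\iint(x-x')\cdot(y-y')\,d\pi_w\,d\pi_w\le\eta .
\]
Under $\pi$, the two coordinates are independent given the label $w$. By the data processing inequality, their mutual information is at most the entropy of the label.
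\end{proof}

\begin{rem}[Translations]\label{rem:transl}
Let $\mu_1,\dots,\mu_N$ be centered measures on $\RR^d$, and translate each $\mu_i$ by a vector $z_i$. The cost of every coupling of $\mu_i$ and $\mu_j$ increases by $|z_i-z_j|^2$. Hence $\cR_\eps(\mu_i,\mu_j)$ is unchanged, while the Gram matrix of $(\OT(\mu_i,\mu_j))_{ij}$ increases by $H(z_i\cdot z_j)_{ij}H$. If $d\ge N-1$, this increment can be any positive semidefinite matrix that annihilates $\one$.
\end{rem}

\section{Sinkhorn divergence between curved shapes}\label{sec:SD}
In this section, we introduce the shape space and expand the entropic cost on it. Throughout, $d\ge2$ and $m=d-1$. The parameter $h$ below is the mesh size of the sampling, and $h=0$ corresponds to the continuum.

\begin{dfn}[Curved shapes]\label{def:S}
Let $\Lambda\ge1$ and $h\in[0,1]$. A probability measure $\mu$ on $\RR^d$ belongs to $\cS(\Lambda,h)$ if the following hold.
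\begin{enumerate}[(S1)]
\item The support of $\mu$ has diameter at most $\Lambda$. There is $F\in C^3(\RR^d)$, whose derivatives of orders $1,2,3$ have norm at most $\Lambda$, such that $F=0$ and $|\nabla F|=1$ on $\supp\mu$.
\item For every $\rho\ge h$, Borel sets of diameter at most $\rho$ have measure at most $\Lambda\rho^m$. If $h>0$, then also $\#\supp\mu\le\Lambda h^{-m}$.
\item The curvature $\kappa_F(x):=\min\{|\nabla^2F(x)[u,u]|:\ |u|=1,\ u\perp\nabla F(x)\}$ satisfies
\[
\int\log^+\frac1{\kappa_F+h}\,d\mu\le\Lambda .
\]
\end{enumerate}
\end{dfn}

For $d=2$, $\kappa_F$ is the absolute value of the usual curvature, and (S3) allows inflection points. Thus a bounded density on any real-analytic Jordan curve belongs to $\cS(\Lambda,0)$ for some $\Lambda$. So does a bounded density on a smooth closed hypersurface with positive principal curvatures. Sampled shapes are treated in Section \ref{sec:fourier}.

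\begin{thm}[Expansion of the entropic cost]\label{thm:SD}
There is $C=C(d,\Lambda)$ such that, for all $h\in[0,1]$, $\mu,\nu\in\cS(\Lambda,h)$, and $\eps>0$,
\[
\Big|\cR_\eps(\mu,\nu)-m\,\eps\log\frac1r\Big|\le C\eps,\qquad r:=\min\big\{1,\max\{\sqrt\eps,h\}\big\}.
\]
In particular, $|SD_\eps(\mu,\nu)-\OT(\mu,\nu)|\le2C\eps$.
\end{thm}

In the rest of this section, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\Lambda$. We often use the fact that a set of diameter $R$ in $\RR^j$ splits into at most $C_j(1+R/\rho)^j$ sets of diameter at most $\rho$. Covers can be made Borel by taking closures.

Let $F,G$ be the functions associated with $\mu,\nu$, and put
\[
Z=\supp\mu\times\supp\nu,\qquad g(x,y)=\nabla F(x)\cdot\nabla G(y).
\]
By Kantorovich duality \cite[Chapter 1]{San}, there are continuous $\varphi,\psi$ such that
\[
D(x,y):=|x-y|^2-\varphi(x)-\psi(y)\ge0\ \text{ on }Z,\qquad \int\varphi\,d\mu+\int\psi\,d\nu=\OT(\mu,\nu).
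\]
Consequently,
\begin{equation}\label{gap}
\cR_\eps(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int D\,d\pi+\eps\,\KL(\pi\,|\,\mu\otimes\nu).
\end{equation}
Let $\Gamma_\eta=\{(x,y)\in Z:D(x,y)\le\eta\}$. Optimal plans are concentrated on $\Gamma_0$. For points $(x_i,y_i)\in\Gamma_\eta$ indexed by $i\in\mathbb Z/l\mathbb Z$, we have
\begin{equation}\label{cyc}
\sum_ix_i\cdot(y_i-y_{i+1})=\frac12\sum_i\big(D(x_i,y_{i+1})-D(x_i,y_i)\big)\ge-\frac{l\eta}2 .
\end{equation}
The left-hand side does not change if all $x_i$, or all $y_i$, are translated by a common vector. We write $\Delta$ for the difference of a quantity at two points. For $l=2$, \eqref{cyc} becomes
\begin{equation}\label{mono}
\Delta x\cdot\Delta y\ge-\eta .
\end{equation}

\subsection{Pairs with nonorthogonal normals}
Away from $\{g=0\}$ we can use Minty's change of variables, as in \cite{MPW,CPT}. We need to know that the constants deteriorate only polynomially as $g\to0$.

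\begin{lem}\label{lem:nondeg}
For $\rho,\delta\in(0,1]$, the set $\Gamma_{\rho^2}\cap\{|g|\ge\delta\}$ is covered by at most $C\delta^{-4d}\rho^{-m}$ sets of diameter at most $\rho$.
\end{lem}

\begin{proof}
Split the set into $C\delta^{-2d}$ pieces of diameter at most $R=\delta/(16\Lambda)$. Fix a piece and a point $(x_0,y_0)$ in it. Put $\nn=\nabla F(x_0)$ and $\nn'=\pm\nabla G(y_0)$, with the sign chosen so that $\nn\cdot\nn'\ge\delta$. Then $|\nn+\nn'|\ge1$ and $|\nn-\nn'|\le(1-\delta/2)|\nn+\nn'|$.

Take two points of the piece. Since $F$ and $G$ vanish on the supports, the mean value theorem gives $|\nn\cdot\Delta x|\le\Lambda R|\Delta x|$ and $|\nn'\cdot\Delta y|\le\Lambda R|\Delta y|$. Put $u=\Delta x+\Delta y$ and $v=\Delta x-\Delta y$. By \eqref{mono}, $|v|\le|u|+2\rho$, and hence $|\Delta x|,|\Delta y|\le|u|+\rho$. Let $e=(\nn+\nn')/|\nn+\nn'|$. The identity
\[
u\cdot(\nn+\nn')+v\cdot(\nn-\nn')=2\,\nn\cdot\Delta x+2\,\nn'\cdot\Delta y
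\]
yields
\[
|u\cdot e|\le(1-\delta/2)(|u|+2\rho)+4\Lambda R(|u|+\rho)\le(1-\delta/4)|u|+3\rho .
\]
Thus $\delta|u|/4\le|u^\perp|+3\rho$, where $u^\perp$ is the projection of $u$ onto $e^\perp$.

Split the piece into $C\rho^{-m}$ parts on which the projection of $x+y$ onto $e^\perp$ varies by at most $\rho$. Each part has diameter at most $C\rho/\delta$, so it splits into $C\delta^{-2d}$ sets of diameter at most $\rho$.
\end{proof}

\subsection{Pairs with nearly orthogonal normals}
The next lemma is the core of the proof. To see the mechanism, consider the rotation of a circle by a right angle. It matches orthogonal normals and satisfies \eqref{mono} with $\eta=0$, so two-point inequalities cannot exclude it. However, for any three distinct points, one of the two cyclic orders violates \eqref{cyc} with $\eta=0$. We make this quantitative after cutting the general problem into thin, essentially planar slices.

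\begin{lem}[Orthogonal normals are rare]\label{lem:deg}
Let $\ell,\tau\in(0,1]$ with $\ell^2\ge h$, and let
\[
S=\big\{(x,y)\in\Gamma_{\ell^4}:\ |g(x,y)|\le\ell^2,\ \kappa_F(x)\ge\tau,\ \kappa_G(y)\ge\tau\big\}.
\]
Then $\pi(S)\le C\tau^{-7d}\ell^{1/3}$ for every $\pi\in\Pi(\mu,\nu)$.
\end{lem}

\begin{proof}
Let $c_0\in(0,1/(8\Lambda)]$ be a constant to be fixed in Step 1. We may assume that $\ell\le c_0\tau$, since otherwise the claim is trivial.

To a \emph{base point} $(x_0,y_0)\in S$ we attach coordinates as follows. Let $e_2=\nabla F(x_0)$, and let $e_1$ be the normalized projection of $\nabla G(y_0)$ onto $e_2^\perp$. Since $|g(x_0,y_0)|\le\ell^2$,
\begin{equation}\label{frame}
|e_1-\nabla G(y_0)|\le2\ell^2 .
\end{equation}
Let $P$ be the orthogonal projection onto $\{e_1,e_2\}^\perp$, so that $P=0$ if $d=2$. Write
\[
x-x_0=se_1+\alpha e_2+p,\qquad y-y_0=\beta e_1+te_2+q,
\]
with $p,q$ in the range of $P$, and put
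\[
a=\nabla^2F(x_0)[e_1,e_1],\qquad b=\nabla^2G(y_0)[e_2,e_2].
\]
The vector $e_1$ is orthogonal to $\nabla F(x_0)$, and $e_2$ is within $2\ell^2$ of a unit vector orthogonal to $\nabla G(y_0)$. Since $4\Lambda\ell^2\le\tau/2$, we obtain
\begin{equation}\label{ab}
\tau\le|a|\le\Lambda,\qquad \tau/2\le|b|\le\Lambda .
\end{equation}

\emph{Step 1: $S$ splits into $C\tau^{-6d}\ell^{-m}$ sets of diameter at most $\ell$.}
Split $S$ into pieces of diameter at most $R=c_0^2\tau^2\ge\ell^2$, and choose a base point in each. Split each piece into $C\ell^{-m}$ parts on which the $m$-dimensional variable $(s,p+q)$ varies by at most $\ell$. Take two points of one part, and put $\sigma=|\Delta x|+|\Delta y|$. Until $c_0$ is fixed, the constants do not depend on it.

By the mean value theorem and \eqref{frame}, $|\Delta\alpha|+|\Delta\beta|\le CR\sigma$. Since
\[
\Delta x\cdot\Delta y=\Delta s\,\Delta\beta+\Delta\alpha\,\Delta t+\Delta p\cdot\Delta q,
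\]
inequality \eqref{mono} gives
\[
|\Delta p|^2+|\Delta q|^2=|\Delta(p+q)|^2-2\Delta p\cdot\Delta q\le3\ell^2+CR\sigma^2 .
\]
Therefore $|\Delta x|+|\Delta y-(\Delta t)e_2|\le C(\ell+\sqrt R\,\sigma)$. The second derivatives of $g$ are bounded, so
\[
\Delta g=\nabla^2F(x_0)[\Delta x,\nabla G(y_0)]+\nabla^2G(y_0)[e_2,\Delta y]+O(R\sigma)=b\,\Delta t+O(\ell+\sqrt R\,\sigma).
\]
Using $|\Delta g|\le2\ell^2$ and \eqref{ab}, we find
\[
\sigma\le C_1\tau^{-1}(\ell+\sqrt R\,\sigma)=C_1\ell/\tau+C_1c_0\sigma
\]
for some $C_1=C_1(d,\Lambda)$. Now fix $c_0\le1/(2C_1)$. Each part then has diameter at most $2C_1\ell/\tau$ and splits into $C\tau^{-2d}$ sets of diameter at most $\ell$. There are $C\tau^{-4d}$ pieces, which proves the claim.

\emph{Step 2: reduction to planar slices.}
In each set produced by Step 1, choose a base point. Split the set into $C\ell^{-(m-1)}$ \emph{slices} on which $P(x+y)$ varies by at most $\ell^2$. Fix a slice $T$, and move the base point into $T$. By \eqref{frame}, this changes $P$ by $O(\ell)$. In the new coordinates we therefore have
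\[
p+q=O(\ell^2)\quad\text{on }T,
\]
and all coordinates are $O(\ell)$ there.

Take a point of $T$ and put $\omega=|p|+\ell^2$. The equations $F(x)=G(y)=0$ first give $\alpha,\beta=O(\ell^2)$. Hence $x-x_0=se_1+O(\omega)$ and $y-y_0=te_2+O(\omega)$. Expanding $F$ and $G$ to second order and $g$ to first order, we get
\begin{equation}\label{taylor}
\alpha=-\frac a2s^2+O(\ell\omega),\qquad\beta=-\frac b2t^2+O(\ell\omega),\qquad as+bt=O(\omega).
\end{equation}
It follows that $s\beta+\alpha t=-\frac12st(as+bt)+O(\ell^2\omega)=O(\ell^2\omega)$. Applying \eqref{mono} to this point and the base point gives
\[
-\ell^4\le s\beta+\alpha t+p\cdot q\le-|p|^2+C\ell^2(|p|+\ell^2).
\]
Thus $p$, $q$, and $\omega$ are all $O(\ell^2)$ on $T$.

\emph{Step 3: the three-point inequality.}
Take $(x_1,y_1),(x_2,y_2)\in T$. For $i,j\in\{1,2\}$, Step 2 gives
\[
c_{ij}:=(x_i-x_0)\cdot(y_j-y_0)=-\tfrac12s_it_j(as_i+bt_j)+O(\ell^4).
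\]
Since $bt_j=-as_j+O(\ell^2)$ by \eqref{taylor},
\begin{equation}\label{anti}
2b\,c_{ij}=a^2s_is_j(s_i-s_j)+O(\ell^4).
\end{equation}
Applying \eqref{cyc} to the cycles $(0,1,2)$ and $(0,2,1)$ gives
\[
\max\{c_{12},c_{21}\}\le c_{11}+c_{22}+\tfrac32\ell^4 .
\]
Multiply this by $2|b|$. The main term of \eqref{anti} is antisymmetric in $i$ and $j$, so
\[
a^2\,|s_1s_2(s_1-s_2)|\le C\ell^4 .
\]
By \eqref{ab}, one of $|s_1|$, $|s_2|$, $|s_1-s_2|$ is at most $w:=C\tau^{-1}\ell^{4/3}$, where we take $C\ge1$. Hence the values of $s$ on $T$ lie in the union of $[-w,w]$ and one other interval of length $2w$.

Since $x=x_0+se_1+O(\ell^2)$ on $T$, the projection of $T$ onto the first factor is covered by $Cw\ell^{-2}$ sets of diameter at most $\ell^2$. By (S2), each of them has $\mu$-measure at most $\Lambda\ell^{2m}$. Summing over all slices, we conclude that
\[
\pi(S)\le C\tau^{-6d}\ell^{-m}\cdot\ell^{-(m-1)}\cdot w\ell^{2m-2}\le C\tau^{-6d-1}\ell^{1/3}.\qedhere
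\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:SD}}
\begin{proof}
If $\eps\ge1$, then $r=1$, and Lemma \ref{lem:block} with one cell gives $0\le\cR_\eps\le\Lambda^2\le\Lambda^2\eps$. Assume now that $\eps<1$, so that $r=\max\{\sqrt\eps,h\}$. Let $J=\lfloor\log_2(1/r)\rfloor$, and define on $Z$
\[
L(x,y)=\#\{i\in\mathbb Z:\ 0\le i<J,\ |g(x,y)|<2^{-i}\},\qquad U_j=\{L=j\}.
\]
We first establish two facts.
\begin{enumerate}[(a)]
\item For $r\le\rho\le1$ and $0\le j\le J$, the set $\Gamma_{\rho^2}\cap U_j$ is covered by $C2^{4dj}\rho^{-m}$ sets of diameter at most $\rho$.
\item If $\pi\in\Pi(\mu,\nu)$ and $\int D\,d\pi\le mr$, then $\int L\,d\pi\le C$.
\end{enumerate}
For $j<J$ we have $|g|\ge2^{-j}$ on $U_j$, and (a) follows from Lemma \ref{lem:nondeg}. For $j=J$, we cover all of $Z$ by $C\rho^{-2d}\le C2^{2dJ}$ sets.

To prove (b), let $0\le i<J$, $\ell_i=2^{-i/8}$, and $\tau_i=\ell_i^{1/(42d)}$. Then $h\le r\le2^{-i}\le\ell_i^2\le\tau_i$. Markov's inequality gives $\pi(D>\ell_i^4)\le m2^{-i/2}$. Hence, by Lemma \ref{lem:deg},
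\[
\pi(|g|<2^{-i})\le m2^{-i/2}+C\ell_i^{1/6}+\mu(\kappa_F+h<2\tau_i)+\nu(\kappa_G+h<2\tau_i).
\]
Sum over $i$. The left-hand sides add up to $\int L\,d\pi$, and the first two terms on the right form geometric series. For $t>0$, the number of $i\ge0$ with $t<2\tau_i$ is at most $C(1+\log^+(1/t))$. The sums of the last two terms are therefore bounded by (S3), and (b) follows.

\emph{Lower bound.}
By (a) and (S2), $(\mu\otimes\nu)(\Gamma_{\rho^2}\cap U_j)\le C2^{4dj}\rho^m$ for $r\le\rho\le1$. This holds trivially for $\rho>1$ as well. The function $f=-r^{-2}D-(4d+1)(\log2)L$ thus satisfies
\[
\int e^f\,d(\mu\otimes\nu)\le\sum_{j=0}^J2^{-(4d+1)j}\sum_{l=1}^\infty e^{-(l-1)^2}\,C2^{4dj}(lr)^m\le Cr^m .
\]
Let $\pi\in\Pi(\mu,\nu)$. If $\int D\,d\pi>mr$, the functional in \eqref{gap} exceeds $mr\ge m\eps\log(1/r)$. Otherwise, \eqref{DV} and (b) give
\[
\int D\,d\pi+\eps\,\KL(\pi\,|\,\mu\otimes\nu)\ge\Big(1-\frac\eps{r^2}\Big)\int D\,d\pi+m\eps\log\frac1r-C\eps .
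\]
Since $\eps\le r^2$, we obtain $\cR_\eps\ge m\eps\log(1/r)-C\eps$.

\emph{Upper bound.}
If $r=h$, then \eqref{logn} and (S2) give $\cR_\eps\le m\eps\log(1/r)+\eps\log\Lambda$. Suppose that $r=\sqrt\eps$, and let $\pi_0$ be an optimal plan. By (a), we can partition $\Gamma_0\cap U_j$ into $M_j\le C2^{4dj}r^{-m}$ Borel cells of diameter at most $r$. Give each of these cells the weight $2^{-j-1}/M_j$. The total weight is at most $1$. By Gibbs' inequality and (b), the entropy of the partition under $\pi_0$ is at most
\[
\sum_{j:\,M_j>0}\pi_0(U_j)\log(2^{j+1}M_j)\le m\log\frac1r+C+C\int L\,d\pi_0\le m\log\frac1r+C .
\]
Lemma \ref{lem:block} with $\eta=r^2=\eps$ yields $\cR_\eps\le m\eps\log(1/r)+C\eps$.

Finally, the logarithms cancel in
\[
SD_\eps(\mu,\nu)-\OT(\mu,\nu)=\cR_\eps(\mu,\nu)-\tfrac12\cR_\eps(\mu,\mu)-\tfrac12\cR_\eps(\nu,\nu).\qedhere
\]
\end{proof}

\section{Sinkhorn multidimensional scaling}\label{sec:MDS}
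We now recall the method of \cite{YOC} and prove the main theorem.

\begin{dfn}[Sinkhorn MDS]
For probability measures $\mu_1,\dots,\mu_N$, let $B_\eps$ and $B$ be the Gram matrices of $(SD_\eps(\mu_i,\mu_j))_{ij}$ and $(\OT(\mu_i,\mu_j))_{ij}$. We denote by $\Phi_\eps(\mu_i)$ and $\Phi(\mu_i)$ the $i$-th rows of their $k$-dimensional MDS configurations. The eigenpairs of $B$ are $(\lambda_j,v_j)$, and the eigenvectors of $B_\eps$ are $v_{j,\eps}$.
\end{dfn}

\subsection{Error estimates with respect to the unregularized embedding}
\begin{thm}[Sharp error estimates for Sinkhorn MDS]\label{thm:main}
Suppose that $\lambda_k>0$ and $\lambda_k>\lambda_{k+1}$, and let $\cE_\eps$ and $\chi_k$ be given by \eqref{defE}. The following hold for every $\eps>0$.
\begin{enumerate}[\rm(i)]
\item If each $\mu_i$ has at most $n$ atoms, then for any symmetric cost
\[
\cE_\eps\le\tfrac14\,\chi_k\,\eps^2(\log n)^2 .
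\]
\item If $\mu_1,\dots,\mu_N\in\cS(\Lambda,h)$ for some $h\in[0,1]$, then for the squared Euclidean cost
\[
\cE_\eps\le C(d,\Lambda)\,\chi_k\,\eps^2 .
\]
\item If $\gamma_j=\min_{i\ne j}|\lambda_i-\lambda_j|>0$ and $v_j\cdot v_{j,\eps}\ge0$ for all $j\le k$, then both estimates also hold with $Q=I$ in \eqref{defE}, provided that $\chi_k$ is replaced by $3N\max_{j\le k}\lambda_j/\gamma_j^2$.
\end{enumerate}
\end{thm}

\begin{rem}[The alignment is necessary]\label{rem:align}
The proof of \eqref{old} applies the Davis--Kahan theorem to the angles between individual eigenvectors, whereas that theorem controls principal angles between subspaces \cite{YWS}. Without an alignment, \eqref{old} can fail even when the eigenvalues are simple.

To see this, take $N=3$ and $k=2$, with two Dirac masses and one measure with two atoms in the plane. Then $(\cR_\eps(\mu_i,\mu_j))_{ij}$ has a single nonzero entry, and $B_\eps-B$ has rank one by \eqref{center} below. Choose a symmetric $B_1$ with $B_1\one=0$ that does not commute with $B_\eps-B$. By Remark \ref{rem:transl}, we can arrange that $B=B_1+tH$ for any large $t$. The eigenvectors of $B$ and $B_\eps$ in the plane $\one^\perp$ span different lines, which do not depend on $t$. So the left-hand side of \eqref{old} grows linearly in $t$, while the right-hand side stays bounded.
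\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cR=(\cR_\eps(\mu_i,\mu_j))_{ij}$. Since $H\one=0$, double centering removes constants as well as the self-transport terms of $SD_\eps$. Thus, for every $\zeta\in\RR$,
\begin{equation}\label{center}
B_\eps-B=-\tfrac12H(\cR-\zeta\one\one^T)H,\qquad\|B_\eps-B\|_F\le\frac N2\max_{i,j}|\cR_{ij}-\zeta| .
\end{equation}
Lemma \ref{lem:mds}(i) now gives
\[
\cE_\eps\le\chi_k\max_{i,j}|\cR_{ij}-\zeta|^2 .
\]
For (i), take $\zeta=\frac12\eps\log n$ and use \eqref{logn}. For (ii), take $\zeta=m\eps\log(1/r)$ and use Theorem \ref{thm:SD}. Part (iii) follows in the same way from Lemma \ref{lem:mds}(ii).
\end{proof}

\section{Examples}\label{sec:ex}
We first apply Theorem \ref{thm:main} to Fourier shapes and then examine its sharpness. Two of the examples consist of a pair of measures $\mu\ne\nu$, with $N=2$ and $k=1$. In this case $\Phi=\pm\frac12\sqrt{\OT(\mu,\nu)}$ and $\chi_1=4/\OT(\mu,\nu)$. Since $SD_\eps\to\OT$ by Lemma \ref{lem:block}, we have, as $\eps\to0$,
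\begin{equation}\label{two}
\cE_\eps=\Big(\frac1{64}+o(1)\Big)\chi_1\big(\OT(\mu,\nu)-SD_\eps(\mu,\nu)\big)^2 .
\end{equation}
We also use the following consequence of \eqref{DV}:
\begin{equation}\label{self}
\cR_\eps(\mu,\mu)\ge-\eps\log\iint e^{-|x-x'|^2/\eps}\,d\mu(x)\,d\mu(x').
\end{equation}

\subsection{Fourier perturbations of the circle}\label{sec:fourier}
The experiments of \cite{YOC} on Dido's problem and on cone-type functionals use curves $x(\theta)=\varrho(\theta)(\cos\theta,\sin\theta)$, where $\varrho$ is a trigonometric polynomial. These curves need not be convex. Nevertheless, the estimate is uniform over the whole family.

\begin{cor}\label{cor:fourier}
Consider $N$ such curves, with $\varrho$ of degree at most $K$ and $0<\varrho_0\le\varrho\le\varrho_1$. Represent each curve by the uniform measure on the $n$ points $x(2\pi l/n)$ or, for $n=\infty$, by the image of $d\theta/2\pi$. If $\lambda_k>0$ and $\lambda_k>\lambda_{k+1}$, then
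\[
\cE_\eps\le C(K,\varrho_0,\varrho_1)\,\chi_k\,\eps^2\qquad\text{for all }\eps>0\text{ and }1\le n\le\infty .
\]
\end{cor}

\begin{proof}
We verify Definition \ref{def:S} with $h=1/n$ and with constants depending only on $K,\varrho_0,\varrho_1$. Each derivative of $\varrho$ is bounded in terms of $K$ and $\varrho_1$. For (S1), let $F_0(x)=|x|-\varrho(\arg x)$, so that $|\nabla F_0|\ge1$. Let $F$ be $F_0/|\nabla F_0|$ multiplied by a fixed cutoff that is compactly supported in $\RR^2\setminus\{0\}$ and equals $1$ near $\{\varrho_0\le|x|\le\varrho_1\}$. Condition (S2) holds because $|x(\theta)-x(\theta')|\ge\varrho_0|e^{i\theta}-e^{i\theta'}|$.

The curvature is
\[
\kappa=\frac{|T|}{(\varrho^2+\varrho'^2)^{3/2}},\qquad T=\varrho^2+2\varrho'^2-\varrho\varrho'' .
\]
The trigonometric polynomial $T$ has degree at most $2K$. Its mean equals the mean of $\varrho^2+3\varrho'^2$, which is at least $\varrho_0^2$. By Mahler's inequality \cite{Mahler}, each coefficient of a polynomial $p$ of degree at most $l$ is bounded in modulus by $2^l\exp\big(\frac1{2\pi}\int_0^{2\pi}\log|p(e^{i\theta})|\,d\theta\big)$. Applying this to $e^{2Ki\theta}T(\theta)$ gives
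\[
\frac1{2\pi}\int_0^{2\pi}\log|T|\,d\theta\ge\log(2^{-4K}\varrho_0^2).
\]
Since $|T|\le C$, it follows that $\int_0^{2\pi}\log^+(1/\kappa)\,d\theta\le C$. This is (S3) for $n=\infty$.

For finite $n$, put $\theta_l=2\pi l/n$. The function $\kappa$ is $C$-Lipschitz, so $\kappa(\theta)\le C(\kappa(\theta_l)+h)$ on $[\theta_l,\theta_{l+1}]$. Hence
\[
\frac1n\sum_{l=1}^n\log^+\frac1{\kappa(\theta_l)+h}\le\frac1{2\pi}\int_0^{2\pi}\log^+\frac C\kappa\,d\theta\le C.\qedhere
\]
\end{proof}

\subsection{Two ellipses and the order $\eps^2$}
\begin{prop}
Let $0<a<1$, and let $\mu,\nu$ be the images of $ds/2\pi$ under $x(s)=(\cos s,a\sin s)$ and $y(s)=(a\cos s,\sin s)$. Then $\mu,\nu\in\cS(\Lambda,0)$ for some $\Lambda$, and
\[
\liminf_{\eps\to0}\frac{\cE_\eps}{\chi_1\eps^2}\ge\frac1{64}\Big(\log\frac{M(1,a)}{\sqrt a}\Big)^2>0,
\]
where $M(1,a)$ is the arithmetic--geometric mean of $1$ and $a$.
\end{prop}

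\begin{proof}
Both measures have bounded densities on ellipses, which gives the first claim. Since $x(s)\cdot y(t)=a\cos(s-t)$, the cost equals $2a(1-\cos(s-t))$ up to functions of $s$ or $t$ alone. The normalized density proportional to $e^{-2a(1-\cos(s-t))/\eps}$ has uniform marginals, so it is optimal by \eqref{DV}. Laplace's method gives
\[
\cR_\eps(\mu,\nu)=-\eps\log\int_0^{2\pi}e^{-2a(1-\cos s)/\eps}\frac{ds}{2\pi}=\frac\eps2\log\frac{4\pi a}\eps+o(\eps).
\]
By \eqref{self}, Laplace's method, and Gauss' formula $\frac1{2\pi}\int_0^{2\pi}|x'(s)|^{-1}ds=1/M(1,a)$,
\[
\cR_\eps(\nu,\nu)=\cR_\eps(\mu,\mu)\ge\frac\eps2\log\frac{4\pi}\eps+\eps\log M(1,a)+o(\eps).
\]
Thus $\OT-SD_\eps\ge\eps\log(M(1,a)/\sqrt a)+o(\eps)$. Since $M(1,a)>\sqrt a$, we conclude by \eqref{two}.
\end{proof}

\subsection{Flat points and the curvature condition}
In the following family of arcs, condition (S3) is necessary as well as sufficient.

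\begin{prop}\label{prop:flat}
Let $f\in C^\infty([0,1])$ satisfy $f'(0)=0$, with $f''$ nonnegative and nondecreasing. Let $\mu,\nu$ be the images of Lebesgue measure on $[0,1]$ under $x(s)=(s,f(s))$ and $y(s)=(f(s),s)$. Then $\cE_\eps=O(\eps^2)$ as $\eps\to0$ if and only if
\[
\int_0^1\log^+\frac1{f''(s)}\,ds<\infty .
\]
\end{prop}

For instance, when $f''(s)=\exp(-s^{-\gamma})$ with $\gamma>0$, the estimate holds exactly for $\gamma<1$.

\begin{proof}
Conditions (S1) and (S2) hold with $h=0$, and the curvature is comparable to $f''$. Sufficiency thus follows from Theorem \ref{thm:main}(ii).

Suppose that the integral diverges. Since $0\le f'\le f''$, we have $\int_0^1\log f'\,ds=-\infty$. The function $x(s)\cdot y(t)=sf(t)+tf(s)$ has a nonnegative mixed derivative, so the monotone coupling $t=s$ is optimal.

Fix $M\in\mathbb N$ and put $u_l=f'(l/M)+1/M$ for $1\le l\le M$. Divide $[(l-1)/M,l/M)$ into $\lceil M^{-1}\sqrt{u_l/\eps}\,\rceil$ equal intervals. On each of them, $\Delta x\cdot\Delta y=2\Delta s\,\Delta f\le2\eps$. Lemma \ref{lem:block} gives
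\[
\limsup_{\eps\to0}\Big(\frac{\cR_\eps(\mu,\nu)}\eps-\frac12\log\frac1\eps\Big)\le2+\frac1{2M}\sum_{l=1}^M\log u_l .
\]
By Fatou's lemma, the right-hand side tends to $-\infty$ as $M\to\infty$. On the other hand, \eqref{self} and $|\Delta x|\ge|\Delta s|$ give $\cR_\eps(\nu,\nu)=\cR_\eps(\mu,\mu)\ge\frac\eps2\log\frac1{\pi\eps}$. Hence $(\OT-SD_\eps)/\eps\to\infty$, and $\cE_\eps/\eps^2\to\infty$ by \eqref{two}.
\end{proof}

For $f=0$, the arcs are perpendicular segments and $\cR_\eps(\mu,\nu)=0$. The error $\cE_\eps$ is then at least of order $\eps^2(\log(1/\eps))^2$.

\subsection{Optimality of the constant for discrete measures}
\begin{prop}
For each fixed $n\ge2$ and $\eps>0$, the constant $1/4$ in Theorem \ref{thm:main}(i) cannot be replaced by a smaller number independent of $N$ and $k$, even for the squared Euclidean cost.
\end{prop}

\begin{proof}
Let $N\equiv1\pmod4$ be prime, and let $k=(N-1)/2$. The adjacency matrix $W$ of the Paley graph satisfies $W\one=k\one$. On $\one^\perp$ it has the eigenvalues $(-1\pm\sqrt N)/2$, with eigenspaces $V_\pm$ of dimension $k$ \cite[Section 10.3]{GR}.

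Choose unit vectors $u_1,\dots,u_N\in\RR^N$ with $(u_i\cdot u_j)_{ij}=I+W/N$. Let $\mu_i$ be uniform on the points $L(l-\frac{n+1}2)u_i$, $1\le l\le n$, where $L>0$. Up to functions of $l$ or $l'$ alone, the cost between $\mu_i$ and $\mu_j$ is $L^2(u_i\cdot u_j)(l-l')^2$. Hence $\cR=r_0I+r_1W$ for some numbers $r_0,r_1$. By \eqref{DV} and \eqref{logn},
\[
-\eps\log\Big(\frac1{n^2}\sum_{l,l'}e^{-L^2(l-l')^2/(N\eps)}\Big)\le r_1\le\eps\log n,
\]
so $r_1\to\eps\log n$ as $L\to\infty$. By \eqref{center}, $B_\eps-B$ acts on $V_\pm$ as a scalar $\delta_\pm$, and $\delta_--\delta_+=r_1\sqrt N/2$.

Fix $0<\gamma<r_1\sqrt N/2$. By Remark \ref{rem:transl}, for large $t$ we can translate the measures so that $B$ equals $t+\gamma$ on $V_+$ and $t$ on $V_-$. The leading eigenspace of $B$ is then $V_+$, while that of $B_\eps$ is $V_-$. These spaces are orthogonal, so
\[
\frac{\cE_\eps}{\chi_k}=\frac{k(2t+\gamma+\delta_-)}N\cdot\frac{\gamma^2}{N(t+\gamma)}\longrightarrow\frac{N-1}N\cdot\frac{\gamma^2}N\qquad(t\to\infty).
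\]
Let $\gamma\uparrow r_1\sqrt N/2$, then $L\to\infty$, and finally $N\to\infty$. The limit is $\frac14\eps^2(\log n)^2$.
\end{proof}

\section{Conclusions}
For curved shapes sampled at a common resolution, the mean squared error of Sinkhorn MDS is at most $C\chi_k\eps^2$. Once $\chi_k$ is controlled, the regularization parameter can therefore be chosen independently of the number of sample points. This covers the Fourier perturbations of the circle in \cite{YOC}. For arbitrary discrete measures, the bound $\frac14\chi_k\eps^2(\log n)^2$ holds, and its constant is optimal.

The estimate without the logarithm does not cover polygons, such as the triangle in the double-well experiment of \cite{YOC}, and Proposition \ref{prop:flat} shows that flat pieces can be a real obstruction. For $d\ge3$, condition (S3) requires a definite second fundamental form almost everywhere in the continuum case. We leave open the case of surfaces with saddle regions, the case of higher codimension such as knots, and the existence of a limit of $(SD_\eps-\OT)/\eps$ for curved shapes.

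\end{document}
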